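# The HS-Jacobian of the Birkhoff projection layer at a random input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer that projects onto the $n\times n$ doubly stochastic matrices can be trained by backpropagating its HS-Jacobian. This Jacobian is an orthogonal projector, and it may discard most of the gradient. We determine how much it retains at a random input $X/\varepsilon$. The starting point is a Poissonized version of the layer, whose output distribution we compute exactly for all $n$ and $\varepsilon$. For Gumbel entries, it follows that the rank of the HS-Jacobian is within $12\varepsilon$ of $\mathrm{Poisson}(n\varepsilon)$ in total variation. For a class of distributions that includes rescaled Gaussians, we prove that the numbers of unit entries and of positive entries of the output, divided by $n$, converge to the two roots of
$$z^2-(2+\varepsilon)z+e^{-\varepsilon}=0 .$$
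These roots give the number of input entries and rows that receive any gradient. We also find the sharp scale at which a Gaussian input switches the layer off completely.

## 1 Introduction

Some neural architectures, such as manifold-constrained hyper-connections [1], require an intermediate output to lie in the Birkhoff polytope
$$\mathcal B_n:=\{H\in\mathbb R^{n\times n}\mid H\mathbf 1=\mathbf 1,\ H^\top\mathbf 1=\mathbf 1,\ H\ge0\}.$$
The requirement can be enforced by the projection layer
$$\Pi(x):=\arg\min_{H\in\mathcal B_n}\tfrac12\|H-x\|_F^2 .$$

Yang, Gu and Yuan [2] train such layers with an element $J(x)$ of the HS-Jacobian [3, 4]. They prove that the HS-Jacobian is conservative and deduce that the cluster points of Adam are critical. This guarantee does not measure how much gradient passes through the layer. Indeed, $J(x)=0$ whenever $\Pi(x)$ is a permutation matrix. We therefore ask: *at a random input, what is the rank of $J(x)$, and how much of the input receives any gradient?*

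One line of related work views $\Pi(X/\varepsilon)$ as a quadratically regularized assignment problem, whose solutions are sparse [5]. For small $\varepsilon$ the solution solves the unregularized problem [6], and González-Sanz and Nutz [7] express the threshold as a maximum over all vertices. The closest probabilistic result is due to Friedlander, Kubal, Plan and Scott [8]. For a standard Gaussian matrix $Z$, they show that
$$\mathbb P\big(\Pi(\sigma Z)\text{ is a permutation matrix}\big)\ge\exp\big(-n/(2\sigma^2)-n^{3/2}/\sigma\big).\tag{1}$$
These results do not give the distribution of the face reached beyond the threshold, and it is this face that determines $J$.

A second line concerns the unregularized random assignment problem [9]. Mordant [10] proved a central limit theorem for its value by changing variables to shortest-path dual potentials. Our parametrization is a regularized analogue of his. What is new here is that, for exponential intensity, all potentials can be integrated out, even when the support contains cycles. Aldous and Percus [11] observed numerically that penalizing the optimal matching by $\lambda$ changes a fraction of order $\sqrt\lambda$ of its edges. We prove a square-root law of the same kind for the projection, with its constant.

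Our contributions are the following.

1. We compute the exact output distribution of a Poissonized projection layer. Its Jacobian has exactly Poisson rank (Theorem 1).
2. We transfer this distribution to the actual layer with Gumbel input, with an error that is uniform in $n$ (Theorem 2).
3. We prove a Poisson limit for the rank at Gaussian inputs. It replaces the scale $n^{3/2}$ in (1) by the sharp scale $n\sqrt{2\log n}$ (Theorem 3).
4. We obtain closed formulas for the numbers of entries and rows that receive gradient. The formulas are the same for Gaussian, Gumbel, logistic and Laplace inputs (Theorem 4).

Section 2 presents the exact distribution and the results on the rank. Section 3 presents the closed formulas, and Section 4 concludes. The proofs are in the appendices.

## 2 The distribution of the HS-Jacobian

### 2.1 The HS-Jacobian and the support graph

Let $H=\Pi(x)$. The element $J(x)$ used in [2, 4] is the orthogonal projector onto
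$$\{V\in\mathbb R^{n\times n}\mid V\mathbf 1=0,\ V^\top\mathbf 1=0,\ V_{ij}=0\text{ whenever }H_{ij}=0\}.$$
For almost every $x$, it is the derivative of $\Pi$ and the only element of the HS-Jacobian. The same holds for any polytope, by [2, Theorem 2] and [12, Theorem 1].

Regard $H$ as a weighted bipartite graph on the rows and columns, with one edge for each positive entry. Let $N$ be the number of edges, $U$ the number of edges of weight one, and $r$ the number of components. The subspace above is spanned by the alternating $\pm1$ vectors of the cycles. Hence
$$R:=\operatorname{rank}J(x)=N-2n+r.\tag{2}$$

An edge that lies on no cycle has integer weight, as one sees by counting the rows and columns on one side of it. Conversely, an edge of weight one is a component by itself. Therefore the $(i,j)$ entry of $J(x)G$ vanishes for every incoming gradient $G$ exactly when $H_{ij}\in\{0,1\}$. We call the other entries *live*, and we call a row live if it contains a live entry. There are $N-U$ live entries and $n-U$ live rows.

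### 2.2 An exactly solvable model

In each cell $(i,j)$, place an independent Poisson process on $\mathbb R$ with intensity $e^{-x}\,dx$. Treat each point $e$ as an edge from row $i$ to column $j$ with value $x_e$. For $\varepsilon>0$, consider
$$\max_h\ \sum_e\Big(x_eh_e-\frac\varepsilon2h_e^2\Big),\tag{3}$$
where $h\ge0$ is finitely supported and sums to one at every row and column. The largest point $X_{ij}$ of a cell is standard Gumbel, that is, $\mathbb P(X_{ij}\le x)=\exp(-e^{-x})$. If only these largest points are kept, the solution of (3) is $\Pi(X/\varepsilon)$.

Let $\mathcal G_n$ be the set of finite bipartite multigraphs on $n$ labelled rows and $n$ labelled columns, with positive edge weights that sum to one at each vertex. Parallel edges are unordered. For a fixed multigraph, the weights of the edges outside a spanning forest determine all the weights. Let $dH$ be Lebesgue measure in these coordinates, summed over multigraphs. By total unimodularity, it does not depend on the forest.

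For $H\in\mathcal G_n$, define $N,U,r$ as before and $R$ by (2). Let $d_w$ be the degree of the vertex $w$ and $N_c$ the number of edges in the component $c$. Let $\tau(H)$ be the product of the numbers of spanning trees of the components.

**Theorem 1.** *For all $n\ge1$ and $\varepsilon>0$, the solution $\widehat H\in\mathcal G_n$ of (3) has density*
$$p_n(H)=e^{-n\varepsilon}\,\varepsilon^{R}\,\frac{\tau(H)}{N!}\prod_w(d_w-1)!\prod_cN_c .\tag{4}$$
*Moreover, $R\sim\mathrm{Poisson}(n\varepsilon)$, and the law of $\widehat H$ given $R$ does not depend on $\varepsilon$.*

The proof is in Appendix B.

**Example 1.** If $R=1$, the live rows lie on a single cycle, and (4) gives
$$\mathbb P(n-U=m\mid R=1)=\frac{2m}{n}\,\frac{n!^2}{(n-m)!\,(n+m)!},\qquad 1\le m\le n .$$

### 2.3 The rank of the HS-Jacobian

Gumbel noise is a standard way to randomize matching layers [13]. For such inputs, Theorem 1 describes the actual projection layer up to a dimension-free error.

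**Theorem 2.** *Let $X$ have independent standard Gumbel entries. For all $n\ge1$ and $\varepsilon>0$, there is a coupling with $\mathbb P\big(\Pi(X/\varepsilon)\ne\widehat H\big)\le12\varepsilon$. In particular,*
$$d_{\mathrm{TV}}\big(\operatorname{rank}J(X/\varepsilon),\ \mathrm{Poisson}(n\varepsilon)\big)\le12\varepsilon .$$

The proof is in Appendix C. For Gaussian inputs, a Poisson limit holds on any polytope whose Gaussian width is large compared with its radius.

**Theorem 3.** *Let $\mathcal P_n$ be polytopes contained in centered balls of radii $\varrho_n$. Let $Z$ be standard Gaussian, and put $w_n=\mathbb E\max_{y\in\mathcal P_n}\langle Z,y\rangle$. Suppose that $w_n/\varrho_n\to\infty$ and $w_n/\sigma_n\to t\in[0,\infty)$. Then the rank of the HS-Jacobian of $\Pi_{\mathcal P_n}$ at $\sigma_nZ$ converges in law to $\mathrm{Poisson}(t)$. In particular, for $\mathcal B_n$ and $\sigma_n=n\sqrt{2\log n}/t$ with $t>0$,*
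$$\mathbb P\big(J(\sigma_nZ)=0\big)=\mathbb P\big(\Pi(\sigma_nZ)\text{ is a permutation matrix}\big)\to e^{-t}.$$

The proof is in Appendix D. In the terminology of [8], the exact regularization threshold of $\mathcal B_n$, multiplied by $n\sqrt{2\log n}$, converges in law to a standard exponential variable.

## 3 The part of the input that receives gradient

### 3.1 The input distributions

Adding a constant to all entries does not change $\Pi$, and a scale factor can be absorbed in $\varepsilon$. We use this freedom to normalize the input.

**Assumption 1.** The entries of $X$ are independent with a common density $f_n$. There is a sequence $\eta_n\to0$ such that, with $W=(\log\log n)^3$,
$$f_n(x)\le e^{-x}\ \text{ for all }x,\qquad f_n(x)\ge(1-\eta_n)e^{-x}\ \text{ for }|x-\log n|\le W .$$

**Example 2.** The standard Gumbel, logistic and exponential densities satisfy Assumption 1, as does the Laplace density shifted by $\log2$. For Gaussian entries, let $\varphi$ be the standard normal density and let $\gamma\sim\sqrt{2\log n}$ solve $\varphi(\gamma)=\gamma/n$. Then $X_{ij}=\log n+\gamma(Z_{ij}-\gamma)$ has density
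$$f_n(x)=e^{-x}\exp\big(-(x-\log n)^2/(2\gamma^2)\big).$$
Thus Assumption 1 holds, and $\Pi(\sigma Z)=\Pi(X/\varepsilon)$ with $\varepsilon=\gamma/\sigma$.

### 3.2 The numbers of live entries and live rows

Define
$$\Delta(\varepsilon):=\sqrt{(2+\varepsilon)^2-4e^{-\varepsilon}},\qquad\delta(\varepsilon):=\frac{\Delta(\varepsilon)-\varepsilon}{2}.$$

**Theorem 4.** *Let $H=\Pi(X/\varepsilon)$ with $\varepsilon=\varepsilon_n$. Suppose that either*

*(a) Assumption 1 holds and $\varepsilon_n$ stays in a compact subset of $(0,\infty)$; or*

*(b) the entries are independent standard Gumbel, $\varepsilon_n$ is bounded, and $n\varepsilon_n\to\infty$.*

*Then, in probability,*
$$\frac{R}{n\varepsilon}\to1,\qquad\frac{\#\{\text{live entries}\}}{n\Delta(\varepsilon)}\to1,\qquad\frac{\#\{\text{live rows}\}}{n\delta(\varepsilon)}\to1 .$$
*For fixed $\varepsilon$, the ratios $U/n$ and $N/n$ converge in probability to the smaller and the larger root of $z^2-(2+\varepsilon)z+e^{-\varepsilon}$.*

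The proof is in Appendix E. Since $\delta(\varepsilon)\sim\sqrt{2\varepsilon}$ as $\varepsilon\to0$, a Jacobian of rank $R$ with $1\ll R\ll n$ reaches about $\sqrt{2nR}$ rows in case (b). For $\varepsilon=0.01$, $0.1$ and $1$, the limiting fractions of live rows are about $0.136$, $0.395$ and $0.872$.

## 4 Conclusion and discussion

For Gaussian inputs of standard deviation $\sigma$, the projection layer has two distinct scales. At $\sigma\asymp\sqrt{\log n}$, only order $n$ of the $n^2$ entries receive gradient, and a positive fraction of the rows receive none. The whole Jacobian vanishes with positive limiting probability at the much larger scale $\sigma\asymp n\sqrt{\log n}$.

Between these scales, we have proved the square-root law only for Gumbel inputs. Our results also assume independent entries, which models a random initialization but not the iterates of a training run. The evolution of $R$ and $U$ during training remains open.

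## A Preliminaries

We write $\mathbb P_n$ and $\mathbb E_n$ for the Poisson model of size $n$, and $(a)_j=a(a-1)\cdots(a-j+1)$. The set $\mathcal G_0$ consists of the empty graph, with $p_0=1$.

### A.1 Counting trees

Consider a connected oriented multigraph with $\tau$ spanning trees. Let $D$ be its incidence matrix with one row deleted, and let the columns of $C$ be the fundamental cycles of a spanning tree. Then [14, Chapters 13 and 14]
$$DC=0,\qquad\det(DD^\top)=\det(C^\top C)=\tau.\tag{5}$$
We also use the weighted form of Cayley's formula. Summing over the trees on $\{1,\dots,r\}$ rooted at $1$,
$$\sum_{\text{trees}}\ \prod_{c\ne1}B_{\mathrm{parent}(c)}=B_1(B_1+\dots+B_r)^{r-2}.\tag{6}$$

### A.2 Optimality conditions

A feasible $h$ solves (3) if and only if there are *potentials* $u,v\in\mathbb R^n$ such that
$$\varepsilon h_e=(x_e-u_i-v_j)_+\quad\text{for every point }e\text{ of every cell }(i,j).\tag{7}$$
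With finitely many points, this is the KKT system. In particular, it covers the matrix model, which has one point $X_{ij}$ in each cell.

In the Poisson model, first discard the points below $\min_{ij}X_{ij}-2\varepsilon$, which leaves finitely many. Since $h_e\le1$, the resulting potentials satisfy $u_i+v_j\ge X_{ij}-\varepsilon$. Thus (7) also holds for the discarded points, and a solution exists. It is unique by strict concavity.

## B Details of Theorem 1

### B.1 Supporting lemmas

Call the component containing column $n$ the *root*. A *certificate* is a tuple $\omega=(H,T,u,v)$ with $H\in\mathcal G_n$, $u,v\in\mathbb R^n$ and $v_n=0$. The set $T$ contains one extra edge for each non-root component, going from a row of that component to a column of another. These edges must form a tree on the components, directed towards the root. We put $h_e=0$ on $T$. The graph $H\cup T$ is connected and has $N+r-1=2n+R-1$ edges.

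An instance *has the certificate* $\omega$ if two conditions hold:

- Each edge $e=(i,j)$ of $H\cup T$ is a point of value $x_e=u_i+v_j+\varepsilon h_e$.
- Every other point of every cell $(i,j)$ is strictly below $u_i+v_j$.

By (7), $H$ is then the solution.

**Lemma 1.** *In the Poisson model, and in the matrix model with independent entries having a density, the instance almost surely has exactly one certificate.*

*Proof.* Given potentials satisfying (7), call a point *tight* if $x_e=u_i+v_j$. Almost surely, for every choice of potentials, the tight points form a forest on the components of $H$. Indeed, otherwise the graph $G$ of positive and tight edges has cycle rank greater than $R$. Its edge values lie in an affine space that depends only on the two edge sets. The dimension of this space is at most the rank of the incidence matrix of $G$ plus $R$, which is less than the number of edges of $G$. Label the points by cell and by order within the cell. There are countably many finite edge sets, and each has a joint density, so this event is null.

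Fix potentials with $v_n=0$. All others with $v_n=0$ arise by adding $s_c$ to the rows and subtracting $s_c$ from the columns of each component $c$, with $s_{\rm root}=0$. The constraints are
$$s_c\ge s_{c'}+(x_e-u_i-v_j)$$
for the points $e$ joining a row $i$ of $c$ to a column $j$ of $c'\ne c$. This system is feasible. Its least solution therefore exists, and it assigns to $c$ the largest weight of a directed path from $c$ to the root.

At the least solution, every component has a tight path to the root. Since the tight points form a forest, they form a tree $T$ directed towards the root. This gives a certificate. Conversely, in any certificate each $s_c$ equals the weight of a path to the root, so $s$ is the least solution. ∎

Put $a_i=e^{-u_i}$, $b_j=e^{-v_j}$, $A=\sum_ia_i$ and $B=\sum_jb_j$. Densities of certificates are taken with respect to $dH\,du\,dv_1\cdots dv_{n-1}$ and counting measure in $T$.

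**Lemma 2.** *In the Poisson model, the certificate has density*
$$p(\omega)=\varepsilon^R\tau(H)\,e^{-AB}\prod_{e\in H\cup T}e^{-x_e}=e^{-n\varepsilon}\varepsilon^R\tau(H)\,e^{-AB}\prod_{(i,j)\in H\cup T}a_ib_j.\tag{8}$$
*In the matrix model with density $f$ and distribution function $F$, the graph $H$ is simple and the density is*
$$q(\omega)=\varepsilon^R\tau(H)\prod_{e\in H\cup T}f(x_e)\prod_{(i,j)\notin H\cup T}F(u_i+v_j).\tag{9}$$

*Proof.* Fix the graph $H\cup T$ and orient its edges from rows to columns. Consider the affine map from $(u,-v_1,\dots,-v_{n-1})$ and the $R$ free weights to the edge values. Its matrix is $[D^\top\ \ \varepsilon C]$. The edges of $T$ are bridges, so $H\cup T$ has $\tau(H)$ spanning trees. By (5), the determinant has absolute value $\varepsilon^R\tau(H)$.

Formula (9) now follows from independence and Lemma 1. In the Poisson model, the region that must contain no other point has total intensity $\sum_{ij}e^{-u_i-v_j}=AB$. The multivariate Mecke formula [15, Theorem 4.4] and Lemma 1 give the first expression in (8). The second uses $\sum_eh_e=n$. ∎

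### B.2 The proof of Theorem 1

Number the components so that the root is $1$. Let $A_c$ and $B_c$ be the sums of the $a_i$ and of the $b_j$ over component $c$. By (6),
$$\sum_T\prod_{(i,j)\in T}a_ib_j=B_1B^{r-2}\prod_{c\ne1}A_c .$$

We first integrate over $u$, using $du_i=da_i/a_i$. The row degrees in component $c$ sum to $N_c$, so Gamma integrals give
$$\int e^{-AB}\prod_ia_i^{d_i-1}\prod_{c\ne1}A_c\,da=B^{-(N+r-1)}\prod_i(d_i-1)!\prod_{c\ne1}N_c .$$
The remaining integral, in which $b_n=1$, is
$$\int B_1B^{-N-1}\prod_{j<n}b_j^{d_j-1}\,db_1\cdots db_{n-1}.$$
Insert $B^{-N-1}=\frac1{N!}\int_0^\infty t^Ne^{-tB}\,dt$ and substitute $\beta_j=tb_j$ for $j\le n$. The integral becomes
$$\frac1{N!}\int_{\mathbb R_+^n}\Big(\sum_{j\in\text{root}}\beta_j\Big)\prod_j\beta_j^{d_j-1}e^{-\beta_j}\,d\beta=\frac{N_1}{N!}\prod_j(d_j-1)! .$$
This proves (4).

By (4), the law given $R$ does not depend on $\varepsilon$. Also $\mathbb P_n(R=k)=e^{-n\varepsilon}\varepsilon^kz_k$, where $z_k$ does not depend on $\varepsilon$. Thus $\sum_kz_k\varepsilon^k=e^{n\varepsilon}$ for all $\varepsilon>0$, which forces $z_k=n^k/k!$. ∎

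## C Details of Theorem 2

### C.1 Supporting lemma

**Lemma 3.** $\ \mathbb E_n\big[(N+1)^{-1}\sum_wd_w^2\big]\le2+4e^\varepsilon(2+\varepsilon)$.

*Proof.* Take $H\in\mathcal G_n$, a row $i$, and a nonempty proper subset $S$ of the edges at $i$, of total weight $s$. Move $S$ to a new row $n+1$. Join a new column $n+1$ to row $i$ with weight $s$, and to row $n+1$ with weight $1-s$. This gives $H'\in\mathcal G_{n+1}$, with $N+2$ edges and the same $R$.

The map $(H,i,S)\mapsto H'$ is injective. Adding the two new edges to a spanning forest of $H$ gives one of $H'$. Hence the map preserves $dH$, and $\tau(H')\ge\tau(H)$. By (4),
$$(N+2)\,p_{n+1}(H')\ge e^{-\varepsilon}\,\frac{|S|!\,(d_i-|S|)!}{(d_i-1)!\,(N+1)}\,p_n(H).$$
The sum of $|S|!\,(d_i-|S|)!/(d_i-1)!$ over $S$ equals $d_i(d_i-1)$.

The image lies in the event $\mathcal C$ that column $n+1$ has degree two and is adjacent to row $n+1$. By the symmetry of the rows, (2) and Theorem 1,
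$$e^{-\varepsilon}\,\mathbb E_n\frac{\sum_id_i(d_i-1)}{N+1}\le\mathbb E_{n+1}[N\mathbf 1_{\mathcal C}]\le\frac2{n+1}\mathbb E_{n+1}N\le2(2+\varepsilon).$$
The same bound holds for the columns. Finally, $\sum_wd_w=2N$. ∎

### C.2 The proof of Theorem 2

We may assume $\varepsilon\le1/12$. Let $X$ be the matrix of cell maxima in the Poisson model. If $\widehat H$ has no parallel edges, then by (7) it uses only cell maxima, and $\widehat H=\Pi(X/\varepsilon)$. It remains to bound the probability of parallel edges.

Take $H\in\mathcal G_n$, an edge $e=(i,j)$ and $s\in(0,h_e)$. Replace $e$ by two parallel edges of weights $s$ and $h_e-s$. Up to null sets, this is a bijection onto the graphs with a marked ordered pair of parallel edges, and it carries $dH\,ds$ to $dH'$. It multiplies each of $\tau$ and $\prod_cN_c$ by at most two. Hence it multiplies (4) by at most $4\varepsilon d_id_j/(N+1)$.

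A graph that is not simple has at least two such ordered pairs. Using $2d_id_j\le d_i^2+d_j^2$, we obtain
$$\mathbb P_n(\widehat H\text{ is not simple})\le2\varepsilon\,\mathbb E_n\frac{\sum_{e=(i,j)}h_ed_id_j}{N+1}\le\varepsilon\,\mathbb E_n\frac{\sum_wd_w^2}{N+1}.$$
By Lemma 3, this is at most $12\varepsilon$. ∎

## D Details of Theorem 3

The argument is in the spirit of the Gaussian Steiner formula [16]. The derivative of (10) below at $\lambda=1$ is the degrees-of-freedom identity used in [17].

Let $y(z)$ be the projection of $z$ onto $\mathcal P_n/\sigma_n$, and fix $\lambda\in(0,1)$. The map $z\mapsto z-(1-\lambda)y(z)$ is the identity minus a strict contraction, so it is a bi-Lipschitz bijection. Almost everywhere, the derivative of $y$ is an orthogonal projector of rank $R$. The Jacobian determinant of the map is therefore $\lambda^R$. Changing variables in the Gaussian density gives
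$$\mathbb E\Big[\lambda^R\exp\Big((1-\lambda)\langle Z,y(Z)\rangle-\tfrac12(1-\lambda)^2\|y(Z)\|^2\Big)\Big]=1.\tag{10}$$

Let $M=\max_{y\in\mathcal P_n/\sigma_n}\langle Z,y\rangle$ and $\theta=\varrho_n/\sigma_n$, so that $\theta\to0$. The point $y(Z)$ maximizes $\langle Z,y\rangle-\frac12\|y\|^2$, and hence
$$M-\theta^2/2\le\langle Z,y(Z)\rangle\le M,\qquad\|y(Z)\|\le\theta .$$
The variable $M$ is a $\theta$-Lipschitz function of $Z$, and $\mathbb EM\to t$. By Gaussian concentration, the exponential in (10) converges to $e^{(1-\lambda)t}$ in $L^1$. Thus $\mathbb E\lambda^R\to e^{-(1-\lambda)t}$, which proves the Poisson limit.

For $\mathcal B_n$ we have $\varrho_n=\sqrt n$, and $w_n\sim n\sqrt{2\log n}$ by [18]. ∎

## E Details of Theorem 4

We first prove the theorem in the Poisson model, with an exponentially small probability of failure. We then show that passing to a matrix model costs only a factor $e^{o(n)}$.

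### E.1 Supporting lemmas

**Lemma 4.** *Fix $\varepsilon_0>0$ and $\eta\in(0,1)$. There are $c,C>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$, the inequalities*
$$|R-n\varepsilon|\le\eta n\varepsilon,\qquad|UN-n^2e^{-\varepsilon}|\le\eta n^2\varepsilon,\qquad|U+N-2n-R|\le\eta n\varepsilon\tag{11}$$
*hold with $\mathbb P_n$-probability at least $1-Ce^{-cn\varepsilon}$.*

*Proof.* The first inequality is a Poisson tail bound. We may therefore work on the event $R\le2n\varepsilon$.

Let $\rho$ be the number of components that are not single edges. Such a component has minimum degree at least two, so it contains a cycle. By (2),
$$\zeta:=U+N-2n=R-\rho\in[0,R].$$

*The product $UN$.* Adding $j$ unit edges on new vertices multiplies (4) by $e^{-j\varepsilon}N!/(N+j)!$. Hence, for every function $\psi\ge0$ and $j\le n$,
$$\mathbb E_n\big[(U)_j(N)_j\,\psi(U-j,N-j)\big]=(n)_j^2\,e^{-j\varepsilon}\,\mathbb E_{n-j}\,\psi(U,N).$$
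Put $Q_i=(U-i)(N-i)/(n-i)^2$. Apply the identity once with $\psi=1$. Apply it again with $n+j$ in place of $n$ and $\psi=1/\big((U+j)_j(N+j)_j\big)$. This gives
$$\mathbb E_n\prod_{i=0}^{j-1}Q_i=e^{-j\varepsilon},\qquad\mathbb E_n\prod_{i=1}^{j}Q_{-i}^{-1}\le e^{j\varepsilon},\tag{12}$$
where both products are nonnegative. Direct expansion shows that
$$1-Q_i=\frac{n^2(1-Q_0)+i\zeta}{(n-i)^2}.\tag{13}$$

Take $j=\lfloor\beta n\rfloor$, where $\beta>0$ is a sufficiently small multiple of $\eta$. Recall that $1-e^{-\varepsilon}\le\varepsilon$ and $\zeta\le2n\varepsilon$.

If $Q_0>e^{-\varepsilon}+\eta\varepsilon$, then (13) gives, for $0\le i<j$,
$$Q_i\ge e^{-\varepsilon}+\eta\varepsilon-O(\beta\varepsilon)\ge e^{-\varepsilon}(1+\eta\varepsilon/2).$$
If $Q_0<e^{-\varepsilon}-\eta\varepsilon$, it gives in the same way $0<Q_{-i}\le e^{-\varepsilon}(1-\eta\varepsilon/2)$ for $1\le i\le j$. By (12) and Markov's inequality, each case has probability at most $Ce^{-cn\varepsilon}$. This proves the second inequality in (11).

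*The number $\rho$.* When the first two inequalities in (11) hold,
$$(n-U)^2=n^2-UN+U\zeta\le4n^2\varepsilon .$$
Let $M=\lceil8/\eta\rceil$. Among the $\rho$ components, at most $2n\varepsilon/M$ have more than $M/\sqrt\varepsilon$ rows, and at most $2n\varepsilon/M$ have cycle rank greater than $M$. Let $\rho_0$ count the others. It suffices to show that $\mathbb E_n2^{\rho_0}\le C$, because then $\mathbb P_n(\rho_0>\eta n\varepsilon/2)\le C2^{-\eta n\varepsilon/2}$.

For $k\ge1$, define
$$w(m,k)=\frac1{m!^2}\int N\,\tau(H)\prod_w(d_w-1)!\ dH,$$
where the integral is over the connected $H\in\mathcal G_m$ with $R=k$. We claim that
$$w(m,k)\le C_km^{4k-3}.\tag{14}$$
For $k=1$ the graph is a cycle, and $w(m,1)=2m$. For $k\ge2$, it is a subdivision of one of finitely many multigraphs with at most $3k-3$ edges, and it has $N=2m+k-1$ edges in total. This leaves $O(m^{3k-4})$ isomorphism classes. Each has at most $m!^2$ labellings, and each labelled graph has $dH$-volume at most one. Moreover, $\tau\le\binom Nk$, and the degree factor is bounded in terms of $k$. This proves (14).

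Now consider $j$ distinct components with parameters $(m_a,k_a)$, and put $m=\sum_am_a$ and $k=\sum_ak_a$. Together they have $2m+k-j$ edges. Removing them leaves an element of $\mathcal G_{n-m}$, which has at least $n-m$ edges. By (4), the expected number of such ordered tuples is at most
$$(n)_m^2\,\frac{(n-m)!}{(n+m+k-j)!}\prod_aw(m_a,k_a)\,\varepsilon^{k_a}\ \le\ \prod_aw(m_a,k_a)\,\varepsilon^{k_a}n^{1-k_a}.$$
By (14) and $n\varepsilon\ge1$,
$$\sum_{k\le M}\ \sum_{m\le M/\sqrt\varepsilon}w(m,k)\,\varepsilon^kn^{1-k}\le C\sum_{k\le M}(n\varepsilon)^{1-k}\le C'.$$
Thus $\mathbb E_n(\rho_0)_j\le(C')^j$ for all $j$, and $\mathbb E_n2^{\rho_0}=\sum_j\mathbb E_n(\rho_0)_j/j!\le e^{C'}$. ∎

The next lemma controls the potentials outside the window of Assumption 1. Expansion arguments are a standard way to bound assignment duals; see, for example, [19]. Here we need expansion at several levels simultaneously.

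**Lemma 5.** *Let Assumption 1 hold and let $\varepsilon$ be bounded. With probability tending to one, all potentials satisfying (7) obey*
$$\sum_{(i,j):\ u_i+v_j<\log n-W}e^{-u_i-v_j}\le\frac n{\log n}.\tag{15}$$

*Proof.* Put $Y=X-\log n$, and subtract $\log n$ from every $v_j$. By (7), $Y_{ij}\le u_i+v_j+\varepsilon$ in every cell, and $Y_{ij}\ge u_i+v_j$ on the support of $H$. Let $\ell=\lceil2\log\log n\rceil$. For large $n$, Assumption 1 gives
$$\mathbb P(Y_{ij}>0)\le\frac1n,\qquad\mathbb P(-K<Y_{ij}\le0)\ge\frac{e^K}{2n}\quad(\ell\le K\le4\ell).$$
Call a column *quiet* if all its entries satisfy $Y_{ij}\le0$. With probability tending to one, the following properties hold for $Y$ and for its transpose.

- **(P1)** Every square submatrix of order $\lceil n/24\rceil$ has an entry greater than $-\ell$.
- **(P2)** Let $S$ be any set of rows, let $K_i\in[\ell,4\ell]$ be integers for $i\in S$, and put $\mu=\sum_{i\in S}e^{K_i}$. Then at least $\min(\mu,n)/24$ quiet columns $j$ satisfy $Y_{ij}>-K_i$ for some $i\in S$.

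Property (P1) fails with probability at most $4^n\exp(-ne^\ell/1152)$.

For (P2), at least $n/3$ columns are quiet with probability tending to one. Condition on the set of quiet columns. If $\mu\le2n$, each of them qualifies independently with probability at least $1-e^{-\mu/(2n)}\ge\mu/(4n)$. By Chernoff's bound, the failure probability is at most $e^{-\mu/96}\le\exp(-|S|\log^2n/96)$. There are at most $(4\ell n)^{s}$ choices with $|S|=s$, so a union bound applies. If $\mu>2n$, pass to a subset of $S$ with $\mu\in[n,2n]$.

Assume these properties. Let $u_*$ and $v_*$ be the $\lceil n/24\rceil$-th smallest coordinates of $u$ and $v$. By (P1),
$$u_*+v_*\ge-\ell-\varepsilon.\tag{16}$$
For integers $s\ge0$, put $\nu(s)=\#\{i:u_i<u_*-s\}$, so that $\nu(s)<n/24$. Let $\kappa=\lceil\varepsilon\rceil$. By Birkhoff's theorem, we can fix a perfect matching in the support of $H$.

Fix $s$, and let $S$ be the set of rows with $u_i<u_*-s-\kappa-\ell$. For $i\in S$, let $K_i$ be the largest integer $K\le4\ell$ with $u_i<u_*-s-\kappa-K$. Then
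$$\mu\ge\frac12\sum_{K=\ell}^{4\ell}e^K\nu(s+\kappa+K).$$
Suppose that a quiet column $j$ has $Y_{ij}>-K_i$ for some $i\in S$. Then $v_j\ge Y_{ij}-u_i-\varepsilon>s-u_*$. The row $i'$ matched to $j$ therefore satisfies $u_{i'}\le Y_{i'j}-v_j<u_*-s$. Distinct columns have distinct partners, so (P2) gives $\nu(s)\ge\min(\mu,n)/24$. Since $\nu(s)<n/24$, it follows that $\nu(s)\ge\mu/24$. In terms of $g(s)=e^s\nu(s)/n$,
$$g(s)\ge\frac{e^{-\kappa}}{48}\sum_{K=\ell}^{4\ell}g(s+\kappa+K).\tag{17}$$

Let $G_m$ be the sum of $g$ over the block $m\ell\le s<(m+1)\ell$. For $s$ in block $m$, the sum in (17) covers block $m+3$. Hence, for large $n$,
$$G_m\ge\frac{\ell e^{-\kappa}}{48}\,G_{m+3}\ge8\,G_{m+3}.$$
Since $G_0,G_1,G_2\le e^{3\ell}$, we get $G_m\le2^{2-m}e^{3\ell}$ for all $m$. With $t=\lfloor W/3\rfloor$, this yields
$$\sum_ie^{u_*-u_i}\le ne^{O(\ell)},\qquad\sum_{i:\ u_i<u_*-t}e^{u_*-u_i}\le ne^{O(\ell)}2^{-t/\ell}.$$
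The same bounds hold for the columns.

If $u_i+v_j<-W$, then (16) implies $u_i<u_*-t$ or $v_j<v_*-t$. Undoing the shift by $\log n$ and using (16) again, the left side of (15) is at most $ne^{O(\ell)}2^{-t/\ell}$. Since $t/\ell$ has order $\ell^2$, this proves (15). ∎

**Lemma 6.** *Let Assumption 1 hold and let $\varepsilon$ be bounded. Uniformly over measurable sets $\mathcal A\subseteq\mathcal G_n$,*
$$\mathbb P\big(\Pi(X/\varepsilon)\in\mathcal A\big)\le o(1)+e^{o(n)}\,\mathbb P_n(\widehat H\in\mathcal A)^{1/2}.$$

*Proof.* By Lemma 5, we may restrict to certificates that satisfy (15). Write $s_{ij}=u_i+v_j$, and let $F$ be the distribution function of $f_n$. Since $f_n(x)\le e^{-x}$ and $F\le e^{-(1-F)}$, Lemma 2 gives
$$\log\frac{q(\omega)}{p(\omega)}\le\sum_{i,j}e^{-s_{ij}}-\sum_{(i,j)\notin H\cup T}\big(1-F(s_{ij})\big).$$
We divide the cells into three groups.

- The cells with $s_{ij}<\log n-W$ contribute at most $n/\log n$, by (15).
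- The other cells of $H\cup T$ contribute at most $(2n+R)e^W/n$.
- Each remaining cell contributes $\int_{s_{ij}}^\infty\big(e^{-x}-f_n(x)\big)\,dx\le\eta_ne^{-s_{ij}}+e^{-W}/n$.

Since $W\to\infty$ and $e^W=o(n)$, there is a deterministic sequence $\eta_n'\to0$ such that
$$q(\omega)\le p(\omega)\exp\big(\eta_nAB+\eta_n'(n+R)\big).$$

Rescaling all the $a_i$ by the factor $1-\eta_n$ in (8) shows that
$$\mathbb E_n\big[e^{\eta_nAB}\mid H,T\big]=(1-\eta_n)^{-(2n+R-1)}.$$
The probability in question is therefore at most $o(1)+\mathbb E_n\big[\mathbf 1_{\mathcal A}\,e^{\eta_n''(n+R)}\big]$ for some $\eta_n''\to0$. Because $R\sim\mathrm{Poisson}(n\varepsilon)$, we have $\mathbb E_ne^{2\eta_n''(n+R)}=e^{o(n)}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### E.2 The proof of Theorem 4

Fix $\eta\in(0,1)$. We claim that $H=\Pi(X/\varepsilon)$ satisfies (11) with probability tending to one.

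In case (a), Lemma 4 bounds the failure probability in the Poisson model by $Ce^{-c'n}$, and Lemma 6 gives the claim. In case (b), it suffices to consider subsequences along which $\varepsilon_n$ converges. A positive limit is covered by case (a). If the limit is zero, the claim follows from Lemma 4 and Theorem 2.

On the event (11), we have $U+N=(2+\varepsilon)n+O(\eta n\varepsilon)$, and hence
$$(N-U)^2=(U+N)^2-4UN=n^2\Delta(\varepsilon)^2+O(\eta n^2\varepsilon).$$
For bounded $\varepsilon$, both $\Delta(\varepsilon)$ and $\delta(\varepsilon)$ are of order $\sqrt\varepsilon$. It follows that
$$N-U=n\Delta(\varepsilon)\big(1+O(\eta)\big),\qquad n-U=\frac{(N-U)-(U+N-2n)}2=n\delta(\varepsilon)\big(1+O(\eta)\big).$$
Since $\eta$ is arbitrary, the three limits follow. For fixed $\varepsilon$, the limits of $U/n$ and $N/n$ have sum $2+\varepsilon$ and product $e^{-\varepsilon}$, so they are the two roots of $z^2-(2+\varepsilon)z+e^{-\varepsilon}$. ∎
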